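# The Out-of-Sample Content of Dynamic Programming with Serially Correlated Tastes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a single environment, any behavioral rule is a nearly-optimal solution of some dynamic programming problem (Stahl, 2015). The usual reply is that optimization with stable tastes restricts how behavior changes across environments. We determine these restrictions for finitely many states, actions and environments, under two conditions on the laws of motion that hold generically. Tastes follow an unobserved, exogenous, finite Markov chain, with no prior bound on its size or on the rewards. Behavior is then a logistic solution for some stable taste process if and only if it is interior to an explicit polytope. The polytope is defined by a one-period revealed preference condition that makes no reference to the Bellman equation. All such behavior can be matched exactly, for every discount factor in (0, 1), with tastes arbitrarily close to serially independent. With two actions, n states and generic laws of motion, it takes n+1 environments to refute optimization. Moreover, however many environments it has fitted, it excludes at most a fraction 2/n! of the behavioral rules as forecasts for a new one.

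Keywords: dynamic programming, revealed preference, behavioral rules, Lucas critique

JEL Classifications: B4, C61, D01

## 1. Introduction.

Stahl (2015) shows that any behavioral rule solves a logistic version of the Bellman equation for a suitable reward function, and concludes that economics can do without the optimization interpretation. His reward function is built from the law of motion, so it changes whenever the law of motion changes. This leaves open the main defense of optimization, which goes back to Lucas (1976): tastes stay fixed when policy changes, and the Bellman equation then tells us how behavior will adjust.

We ask how much that defense delivers. The same decision maker is observed in finitely many regimes, each with its own law of motion on a finite state space. Her tastes are random and unobserved. They follow a finite Markov chain that is the same in every regime and is unaffected by her actions and by the observed state. We do not bound the size of this chain or the rewards. We require that choices can affect the probability of every state, and that regimes differ in how choices affect the probability of returning to a state. Both conditions hold generically.

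Under these conditions we obtain a complete answer. Imagine an agent who ranks actions by a stable current reward plus the expectation of an *arbitrary* valuation of tomorrow's state. Her valuation may vary across regimes in any way at all. Theorem 1 shows that logistic dynamic programming has exactly the same observable implications as this behavioral model. The equivalence survives if we fix the discount factor, demand a unique solution, and require all transition probabilities of tastes to be within a factor 1 ± ε of independent draws. Exact optimization has the same implications, apart from boundary cases.

Theorem 2 shows that, when regimes differ only in their laws of motion, any valuation becomes correct after a disturbance of the reward that occurs with probability ε. Theorem 3 extends the characterization to panel data of any finite length. Section 4 then measures what is left of the power of optimization to be tested and to forecast.

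## 2. The Framework.

Let Ω be a set of $n\ge2$ observed states, and let A be a set of $m\ge2$ actions. A *regime* $k\in\{1,\dots,K\}$ consists of a law of motion $f_k(z\mid a,\omega)$ and an observed *transfer* $\tau_k(a,\omega)$, which may be zero. The Decision Maker (DM) knows the regime and regards it as permanent.

A *taste process* consists of a finite set X, an initial distribution μ, a transition matrix Q, and a real-valued reward $r(a,\omega,x)$. None of these depends on the regime. The first taste $x_1$ is drawn from μ, whatever the initial state. Given the past, $\omega_{t+1}$ and $x_{t+1}$ are drawn independently from $f_k(\cdot\mid a_t,\omega_t)$ and $Q(x_t,\cdot)$. The DM sees $(\omega_t,x_t)$, while the observer sees only states and actions. The process is *ε-independent* if there is a strictly positive distribution $\bar\mu$ such that $|Q(x,x')/\bar\mu(x')-1|\le\varepsilon$ for all $x,x'$.

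For action values $u\in\mathbb R^A$ and precision $\nu>0$, let

$$p(a\mid u)\equiv\frac{e^{\nu u(a)}}{\sum_b e^{\nu u(b)}},\qquad U(u)\equiv\sum_a p(a\mid u)\,u(a).\tag{1}$$

We let $\nu=\infty$ denote exact optimization, with $U(u)=\max_a u(a)$. In that case we require the maximizer to be unique, since total indifference would explain anything.

Given $\beta\in(0,1)$, a *solution* in regime k is a function $u_k$ such that

$$u_k(a,\omega,x)=r(a,\omega,x)+\tau_k(a,\omega)+\beta\sum_{z,x'}f_k(z\mid a,\omega)\,Q(x,x')\,U\big(u_k(\cdot,z,x')\big).\tag{2}$$

The DM chooses according to $p(\cdot\mid u_k(\cdot,\omega,x))$. For finite ν this is Stahl's logistic solution on the state space Ω×X, with his factor 1−β absorbed into ν. Replacing U by $\nu^{-1}\ln\sum_a e^{\nu u(a)}$ gives the dynamic logit model of Rust (1987). Our proofs apply to that model as well, and there uniqueness of the solution is automatic.

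Let $B\equiv\Delta(A)^\Omega$ be the set of behavioral rules. The data are a list $\rho=(\rho_1,\dots,\rho_K)\in B^K$.

**Definition 1.** A taste process ***rationalizes*** ρ at (β, ν) if each regime k has a solution under which, from every initial state, the process of states and actions has the same law as when each $a_t$ is drawn from $\rho_k(\cdot\mid\omega_t)$.

Thus the whole observed process must be matched. Serial correlation in tastes may leave no trace in the data.

### 2.1. Outlooks.

Let $E\equiv(\mathbb R^\Omega)^K$, with the sup norm. An *outlook* is a pair $s=(r,W)$, where $r:A\times\Omega\to\mathbb R$ is a reward common to all regimes and $W=(W_1,\dots,W_K)\in E$ is arbitrary. It assigns the action values

$$u^s_k(a,\omega)\equiv r(a,\omega)+\tau_k(a,\omega)+\beta\sum_z f_k(z\mid a,\omega)W_k(z).\tag{3}$$

Applying eq(1) in each regime and state gives choice probabilities $p^\nu(s)\in B^K$ and values $v^\nu(s)\in E$. An outlook is *strict* if each $u_k^s(\cdot,\omega)$ has a unique maximizer. In that case $p^\nu(s)\to p^\infty(s)$ and $v^\nu(s)\to v^\infty(s)$ as $\nu\to\infty$.

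Solving eq(2) in every regime is the same as finding outlooks $s_x=(r(\cdot,\cdot,x),W^x)$ that satisfy

$$\sum_{x'}Q(x,x')\,v^\nu(s_{x'})=W^x\quad\text{for all }x.\tag{4}$$

Suppose in addition that μ is stationary for Q, and that

$$\sum_{x'}Q(x,x')\,p^\nu(s_{x'})=\rho\quad\text{for all }x.\tag{5}$$

Then the taste process rationalizes ρ. Indeed, conditional on $\omega_t$ and on all earlier states, actions and tastes, $x_t$ has law $Q(x_{t-1},\cdot)$, so $a_t$ has law $\rho_k(\cdot\mid\omega_t)$. The same holds at $t=1$, because μ is a mixture of the rows of Q.

### 2.2. A One-Period Axiom.

A *decision rule* is a map $\alpha:\Omega\to A$. A *profile* is a list $(\alpha_1,\dots,\alpha_K)$ of decision rules, which we identify with a vertex of $B^K$. It is *constant* if all of its rules coincide.

**Definition 2.** A profile is ***admissible*** if it equals $p^\infty(s)$ for some strict outlook s. The convex hull of the admissible profiles is denoted by $\mathcal P$.

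Since W is free, $\mathcal P$ does not depend on β. Interiors are always taken in the affine hull of $B^K$, which has dimension $Kn(m-1)$.

Admissibility has a revealed preference form. A *free swap* for a profile is a nonzero array $d_k(a,\omega)$ such that $\sum_a d_k(a,\omega)=0$, $d_k(a,\omega)\ge0$ for $a\ne\alpha_k(\omega)$, and

$$\sum_k d_k=0,\qquad \sum_{a,\omega}d_k(a,\omega)f_k(\cdot\mid a,\omega)=0\ \text{ for each }k,\qquad \sum_{k,a,\omega}d_k(a,\omega)\tau_k(a,\omega)\ge0.\tag{6}$$

A free swap moves weight from chosen to rejected actions. It preserves the total use of each action in each state, preserves the distribution of tomorrow's state in each regime, and loses no transfers.

**Lemma 1.** A profile is admissible if and only if it has no free swap.

PROOF: Admissibility is the system of strict linear inequalities $u_k^s(a,\omega)<u_k^s(\alpha_k(\omega),\omega)$, for $a\ne\alpha_k(\omega)$, in the unknowns (r, W). By Carver's theorem (Schrijver, 1986, section 7.8), a system $M\xi<b$ is solvable if and only if no nonzero $y\ge0$ has $yM=0$ and $y\cdot b\le0$. Write the multipliers as $d_k(a,\omega)$, and define $d_k(\alpha_k(\omega),\omega)$ so that $d_k(\cdot,\omega)$ sums to zero. The coefficients of r, the coefficients of $W_k$, and the constants then give the three parts of eq(6). Q.E.D.

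## 3. Existence of a Rationalization.

Let $P_k^\alpha$ be the transition matrix of decision rule α in regime k. An *experiment* $h=(a,b,\alpha^1,\dots,\alpha^t)$, with $t\ge0$, compares taking action a with taking action b, when the rules $\alpha^1,\dots,\alpha^t$ are followed afterwards. Its *impulse response* from ω to z is

$$I_k(\omega,z;h)\equiv\sum_y\big[f_k(y\mid a,\omega)-f_k(y\mid b,\omega)\big]\,\big(P_k^{\alpha^1}\cdots P_k^{\alpha^t}\big)(y,z).\tag{7}$$

**Assumption 1.** For every k, ω and z, there is an experiment h with $I_k(\omega,z;h)\ne0$.

**Assumption 2.** For every $j\ne k$, there are a state z and an experiment h with $I_j(z,z;h)\ne I_k(z,z;h)$.

We call a property *generic* if it holds for all $(f_1,\dots,f_K)$ outside the zero set of a nonzero polynomial. Experiments with $t=0$ already show that both assumptions are generic. Section 5 examines what they exclude.

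### 3.1. Three Lemmas.

**Lemma 2.** Under Assumption 1, $p^\nu(s)\in\operatorname{int}\mathcal P$ for every outlook s and every finite ν.

PROOF: Add independent Gumbel variables with scale 1/ν to the numbers $r(a,\omega)$, using the same draws in all regimes. The resulting outlook is almost surely strict. By the random utility form of the logit (McFadden, 1974), the expectation of its profile is $p^\nu(s)$. So $p^\nu(s)$ is a mixture of admissible profiles. Since the Gumbel variables have full support, every constant profile has positive weight.

Suppose $p^\nu(s)$ is not interior. Then some linear function $\sum\varphi_k(a,\omega)\rho_k(a\mid\omega)$, not constant on $B^K$, attains its maximum over $\mathcal P$ at $p^\nu(s)$. It therefore attains that maximum at every constant profile.

Fix k, ω and actions a, b with $f_k(\cdot\mid a,\omega)\ne f_k(\cdot\mid b,\omega)$. Take a constant profile that selects b at ω, and change this choice to a in regime k only. The new profile is admissible, by the following outlook. Give the originally chosen actions reward 0, and let $r(a,\omega)<-2\max|\tau|$. Put $W_j=0$ for $j\ne k$, and let $W_k$ be a large multiple of $f_k(\cdot\mid a,\omega)-f_k(\cdot\mid b,\omega)$. Finally, make all remaining rewards so low that those actions are never chosen.

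It follows that $\varphi_k(a,\omega)\le\varphi_k(b,\omega)$, and by symmetry they are equal. By Assumption 1, the actions at ω do not all have the same transition law, so two actions with the same law both differ from a third. Hence each $\varphi_k(\cdot,\omega)$ is constant, a contradiction. Q.E.D.

Let $P^\alpha$ act on E by $(P^\alpha W)_k=P_k^\alpha W_k$. Call an element of E *common* if it has the form $(g,\dots,g)$. The next lemma says that rewards and plans that do not depend on the regime can produce values that depend on it arbitrarily.

**Lemma 3.** Under Assumptions 1 and 2, E has a basis $b_1,\dots,b_{Kn}$ in which each $b_i$ either is common or equals $P^\alpha b_j$ for some α and some $j<i$.

PROOF: Let M be the smallest subspace of E that contains the common vectors and is invariant under every $P^\alpha$. Let $\mathcal I(\omega,z)\subset\mathbb R^K$ be the span of the vectors $(I_k(\omega,z;h))_k$ over all experiments. Multiply vectors in $\mathbb R^K$ coordinate by coordinate, and let $e_z$ denote the indicator of state z.

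Suppose α and α′ select a and b at ω and agree elsewhere. Then row ω of $P_k^\alpha-P_k^{\alpha'}$ is $f_k(\cdot\mid a,\omega)-f_k(\cdot\mid b,\omega)$, and all other rows vanish. Therefore

$$\big(P_k^\alpha-P_k^{\alpha'}\big)P_k^{\alpha^1}\cdots P_k^{\alpha^t}e_z=I_k(\omega,z;h)\,e_\omega.\tag{8}$$

This has two consequences. First, $(g_ke_\omega)_k\in M$ for every $g\in\mathcal I(\omega,z)$. Second, applying eq(8) twice expresses the product of a response from ω to z and a response from z to y as a difference of two responses from ω to y. Hence

$$\mathcal I(\omega,z)\,\mathcal I(z,y)\subset\mathcal I(\omega,y).\tag{9}$$

Fix ω. By eq(9), $R\equiv\mathbb R\mathbf 1+\mathcal I(\omega,\omega)$ is an algebra, and $(g_ke_\omega)_k\in M$ for all $g\in R$. We claim that R separates any two coordinates $j\ne k$. By Assumption 2, there are z and $g\in\mathcal I(z,z)$ with $g_j\ne g_k$. By Assumption 1, there are $g'\in\mathcal I(\omega,z)$ and $g''\in\mathcal I(z,\omega)$ with $g'_kg''_k\ne0$. Both $g'g''$ and $g'gg''$ belong to R. If the first does not separate j from k, then the second does.

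Thus for each $j\ne k$, R contains a vector equal to 1 at k and 0 at j. The product of these over j is the k-th unit vector, so $R=\mathbb R^K$. As ω was arbitrary, $M=E$.

Now start from a basis of the common vectors. As long as the span of the current list is not E, it is not invariant, so some $P^\alpha b_j$ lies outside it. Append that vector and repeat. Q.E.D.

We now build a finite set of outlooks that can justify one another's valuations while keeping average behavior fixed.

**Lemma 4.** Suppose Assumptions 1 and 2 hold. Let F be a finite subset of $\operatorname{int}\mathcal P$, and let $\beta,\varepsilon\in(0,1)$. There are a finite family of strict outlooks $s_x=(r^x,W^x)$, $x\in X$, strictly positive distributions $\mu_\rho$ on X for $\rho\in F$, and a finite $\nu_0$ with the following property. For every $\nu\in[\nu_0,\infty]$, every $\rho\in F$, and every target

$$W=\lambda W^x+w,\qquad x\in X,\quad 0\le\lambda\le1/\varepsilon,\quad\|w\|\le1,\tag{10}$$

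there is a distribution q on X such that $|q/\mu_\rho-1|\le\varepsilon$ and

$$\sum_{x'}q(x')\,p^\nu(s_{x'})=\rho,\qquad\sum_{x'}q(x')\,v^\nu(s_{x'})=W.\tag{11}$$

If F is a single point, we can take $|X|\le2Knm$.

PROOF: *Step 1: paired outlooks.* Take the basis of Lemma 3, and let $c_1,\dots,c_{Kn}$ be positive numbers to be chosen later. For each i and each sign $\sigma=\pm1$, define a decision rule $\alpha^i$ and an outlook $s_{i\sigma}$ as follows.

- If $b_i=(g,\dots,g)$, choose $\alpha^i$ arbitrarily. Put $W=0$ and $r(\alpha^i(\omega),\omega)=\sigma c_i\,g(\omega)$.
- Otherwise, choose $\alpha^i$ and $j<i$ with $b_i=P^{\alpha^i}b_j$. Put $W=\sigma c_ib_j/\beta$ and $r(\alpha^i(\omega),\omega)=0$.

In both cases, give the other actions rewards so low that $\alpha^i$ is strictly best in every regime. Let $\bar\alpha^i$ be the corresponding constant profile, and let $t_i\in E$ list its transfers. Then

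$$p^\infty(s_{i\sigma})=\bar\alpha^i,\qquad v^\infty(s_{i\sigma})=t_i+\sigma c_ib_i.\tag{12}$$

The two members of a pair behave identically but have different values.

*Step 2: matching behavior.* Choose $\eta\in(0,1/(2Kn))$ so small that, for every $\rho\in F$,

$$\rho'\equiv\frac{\rho-2\eta\sum_i\bar\alpha^i}{1-2\eta Kn}\in\operatorname{int}\mathcal P.$$

By Steinitz's theorem (Danzer, Grünbaum and Klee, 1963), a point interior to the convex hull of a set in $\mathbb R^d$ is interior to the convex hull of at most 2d of its points. So each ρ′ is interior to the hull of at most $2Kn(m-1)$ admissible profiles. Fix one strict outlook for each profile used, and call these outlooks *ordinary*. Each ρ′ is a strictly positive mixture of all their profiles.

Let X index the ordinary and the paired outlooks. Let $\mu_\rho$ put weight η on each paired outlook, and spread the remaining weight according to the mixture for ρ′. Under $\mu_\rho$, the mean of $p^\infty$ is ρ. By eq(12), the mean $\bar v_\rho$ of $v^\infty$ does not depend on the $c_i$.

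*Step 3: matching values when ν = ∞.* Given a target, write $W-\bar v_\rho=\sum_i\theta_ib_i$. Let q agree with $\mu_\rho$ on the ordinary outlooks, and put

$$q(i\sigma)=\eta+\frac{\sigma\theta_i}{2c_i}.$$

By eq(12), both parts of eq(11) hold. It remains to make these adjustments small, although the targets themselves grow with the $c_i$.

The valuation in pair l is either zero or a multiple of some $b_j$ with $j<l$. Hence, over all targets and all $\rho\in F$, $|\theta_i|$ has a finite bound $\Theta_i$ that depends only on $c_{i+1},\dots,c_{Kn}$. Choose the $c_i$ in decreasing order of i, with $c_i>\Theta_i/(\eta\varepsilon)$. Then $|q/\mu_\rho-1|\le\varepsilon/2$. All the outlooks are now fixed.

*Step 4: finite precision.* Let H be the linear span of $B^K$. The left sides of eq(11) define a linear map $L_\nu:\mathbb R^X\to H\times E$. The map $L_\infty$ is onto, since differences within pairs span $\{0\}\times E$ and the ordinary profiles span H. Because the outlooks are strict, $L_\nu\to L_\infty$. So for large ν, the maps $L_\nu$ have uniformly bounded right inverses $G_\nu$.

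Replace q by $q+G_\nu(L_\infty-L_\nu)q$. This vector satisfies eq(11) at precision ν, and the first part of eq(11) forces its entries to sum to one. The correction tends to zero uniformly over probability vectors q. For large ν, the new vector is therefore within a factor 1 ± ε of $\mu_\rho$. Q.E.D.

### 3.2. The Equivalence Theorem.

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent for $\rho\in B^K$.

(a) Some taste process rationalizes ρ at some $\beta\in(0,1)$ and some finite ν.

(b) $\rho\in\operatorname{int}\mathcal P$.

(c) For all $\beta,\varepsilon\in(0,1)$ and all sufficiently large ν, including $\nu=\infty$, ρ is rationalized by a stationary, ε-independent taste process with at most $2Knm$ states, for which the solution in each regime is unique.

If there are no transfers, (c) can be strengthened to all $\nu\in(0,\infty]$. Moreover, any ρ that is rationalized at $\nu=\infty$ belongs to $\mathcal P$.

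PROOF: If ρ is rationalized, then first-period choices give $\rho=\sum_x\mu(x)p^\nu(s_x)$. For $\nu=\infty$ this lies in $\mathcal P$ by definition. For finite ν it lies in $\operatorname{int}\mathcal P$ by Lemma 2. So (a) implies (b). Clearly (c) implies (a).

Assume (b), and apply Lemma 4 with $F=\{\rho\}$. Let row x of Q be the distribution q for the target $W^x$, and let μ be stationary. Then eqs(4-5) hold, so the process rationalizes ρ, and it is ε-independent.

For $\nu=\infty$, uniqueness is the usual contraction property. For finite ν, let u be the solution just constructed. Let $\gamma>0$ be the smallest gap between its best and second-best action values. Neither u nor γ depends on ν.

For any vector of action values, $\nu[\max u-u(a)]\le-\ln p(a\mid u)$. Entropy is at most $\ln m$, so $0\le\max u-U(u)\le(\ln m)/\nu$. Any other solution u′ therefore satisfies

$$\|u'-u\|\le\beta\big[\|u'-u\|+(\ln m)/\nu\big].$$

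For large ν this gives $\|u'-u\|\le\gamma/4$, so the gap is at least γ/2 along the segment from u to u′. Since $\partial U/\partial u(a)=p(a\mid u)[1+\nu(u(a)-U(u))]$, along that segment we have

$$\sum_a\Big|\frac{\partial U}{\partial u(a)}\Big|\le1+2\nu\sum_ap(a\mid u)[\max u-u(a)]\le1+2m\sup_{t\ge\nu\gamma/2}te^{-t}.$$

For large ν the right side is less than 1/β, and then eq(2) forces $u'=u$.

Finally, suppose there are no transfers. Multiplying r by a positive constant and dividing ν by that constant rescales the solutions and leaves choices unchanged. This gives every finite ν. Q.E.D.

The necessity of (b) did not use eq(4). It applies to any agent with logistic choices whose action values have the form of eq(3), however she arrives at W. The theorem says that requiring her valuations to be correct adds no further restriction.

### 3.3. Further Characterizations.

Stahl turns a behavioral rule into a solution by disturbing the reward. The next result uses one rare disturbance for all regimes at once.

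**Theorem 2.** Suppose Assumptions 1 and 2 hold and there are no transfers. Fix $\beta,\varepsilon\in(0,1)$, a finite ν, and any outlook $s_0=(r^0,W^0)$. Then $p^\nu(s_0)$ is rationalized at (β, ν) by a stationary taste process that has a state 0 with $Q(x,0)=1-\varepsilon$ for all x, and by a solution whose outlook in state 0 is $s_0$.

PROOF: By Lemma 2, $\rho\equiv p^\nu(s_0)$ is interior. Apply Lemma 4 with $F=\{\rho\}$. Take a finite $\nu'\ge\nu_0$, and adjoin to X a state 0 with outlook $(\nu/\nu')s_0$. At precision ν′ this outlook has choice probabilities ρ. For ν′ large, its valuation and its value $v_0$ both have norm at most ε/2.

For each state x, including 0, subtract $(1-\varepsilon)v_0$ from its valuation and divide by ε. The result has the form of eq(10). Let $q_x$ be the distribution that Lemma 4 provides for this target. Let row x of Q put weight 1−ε on state 0 and weights $\varepsilon q_x$ on X. Then eqs(4-5) hold at precision ν′. Multiplying all outlooks by ν′/ν returns us to precision ν. Q.E.D.

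For example, $W^0$ could be the valuation of a myopic agent, or of an agent who looks three periods ahead. A fully forward-looking DM, whose reward is $r^0$ with probability 1−ε, then behaves exactly like that agent in every regime.

Once tastes are serially correlated, observed behavior need not be Markov. A *panel* of length T lists, for each regime and initial state, a law for the first T states and actions. Let $\Lambda(\rho^1,\dots,\rho^T)$ be the panel obtained when $\rho^t\in B^K$ is used at date t. The map Λ is affine in each argument. Let $\mathcal A$ be the set of admissible profiles.

**Theorem 3.** Under Assumptions 1 and 2, a panel of length T is generated by some taste process, at some $\beta\in(0,1)$ and some finite ν, if and only if it is a mixture of the panels $\Lambda(\boldsymbol\alpha^1,\dots,\boldsymbol\alpha^T)$ that gives positive weight to every sequence in $\mathcal A^T$. In that case it can be generated at every $\beta\in(0,1)$ and all sufficiently large $\nu\le\infty$.

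PROOF: Conditional on the path of tastes, the panel is $\Lambda(p^\nu(s_{x_1}),\dots,p^\nu(s_{x_T}))$. By Lemma 2, each argument is a strictly positive mixture of all admissible profiles. Expanding Λ proves necessity.

Conversely, let π be a strictly positive distribution on $\mathcal A^T$. Let N be the Markov matrix on $\mathcal A$ that keeps a profile with probability 1−η and otherwise redraws it uniformly. For small $\eta>0$, $\pi'\equiv\pi(N^{\otimes T})^{-1}$ is also a strictly positive distribution. Let $\rho(\boldsymbol\alpha)$ be the mean of $N(\boldsymbol\alpha,\cdot)$. It is a strictly positive mixture of all admissible profiles, and $\mathcal P$ has nonempty interior by Lemma 2, so $\rho(\boldsymbol\alpha)$ is interior. The given panel is the π′-mixture of the panels $\Lambda(\rho(\boldsymbol\alpha^1),\dots,\rho(\boldsymbol\alpha^T))$.

Apply Lemma 4 with $F=\{\rho(\boldsymbol\alpha):\boldsymbol\alpha\in\mathcal A\}$. Draw a sequence from π′, and let $y_t$ consist of its first $\min(t,T)$ terms. Then $y_t$ is a finite Markov chain. Let the taste be $(y_t,x_t)$, with outlook $s_{x_t}$. Starting from any fixed $x_0$, draw $x_t$ from the distribution q whose target is $W^{x_{t-1}}$ and whose mean behavior is $\rho(\boldsymbol\alpha)$, where $\boldsymbol\alpha$ is the last term of $y_t$.

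Eq(4) holds conditional on each value of the next y, and hence holds. Conditional on the path of y, the argument following eq(5) shows that the panel is $\Lambda(\rho(\boldsymbol\alpha^1),\dots,\rho(\boldsymbol\alpha^T))$. Q.E.D.

Thus the one-period axiom, imposed date by date, also exhausts the content of panel data.

## 4. Tests and Forecasts.

When $A=\{0,1\}$, let $\Delta_k$ be the n×n matrix with rows $f_k(\cdot\mid1,\omega)-f_k(\cdot\mid0,\omega)$. Each row sums to zero, so $\Delta_k$ has a nonzero left null vector $\lambda_k$. When the rank is n−1, the coordinates of $\lambda_k$ can be taken to be signed minors of $\Delta_k$, and every direction arises for some law of motion. So generically $\Delta_k$ has rank n−1, $\lambda_k$ has no zero coordinate, and any n or fewer of the $\lambda_k$ are linearly independent.

**Corollary 1.** For generic laws of motion and any transfers, every completely mixed $\rho\in B^K$ satisfies the conditions of Theorem 1 if either (i) $K=2$, or (ii) $m=2$ and $K\le n$. If $m=2$ and $K>n$, then for all laws of motion there is a nonempty open set of data that no taste process rationalizes.

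PROOF: For the first claim it suffices, by Lemma 1, to rule out free swaps.

(i) Since $d_2=-d_1$, the sign conditions allow $d_1(\cdot,\omega)$ only to move weight from $\alpha_1(\omega)$ to $\alpha_2(\omega)$. Eq(6) then gives a linear dependence among the vectors

$$\big(f_k(\cdot\mid\alpha_2(\omega),\omega)-f_k(\cdot\mid\alpha_1(\omega),\omega)\big)_{k=1,2},$$

taken over the states where the two rules differ. These are at most n vectors that vary freely in a space of dimension $2(n-1)\ge n$. Generically they are independent.

(ii) Each $d_k(1,\cdot)$ is a multiple of $\lambda_k$, and they sum to zero. By independence they all vanish.

If $K>n$, there are multiples $y_k$ of $\lambda_k$, not all zero, that sum to zero. Put $d_k(1,\cdot)=y_k=-d_k(0,\cdot)$, reversing all signs if necessary to satisfy the last part of eq(6). This is a free swap for the profile that selects action 0 exactly where $y_k(\omega)>0$. That vertex of $B^K$, and a neighborhood of it, lie outside $\mathcal P$. Q.E.D.

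**Corollary 2.** Let $m=2$, and consider K+1 regimes with generic laws of motion. Suppose $(\rho_1,\dots,\rho_K)$ is rationalized at some finite ν. Then the rules $\rho_{K+1}$ for which the extended list satisfies the conditions of Theorem 1 fill at least a fraction $1-2/n!$ of the cube B.

PROOF: The range of $\Delta_{K+1}$ is the hyperplane orthogonal to $\lambda_{K+1}$. It contains vectors of every strict sign pattern except those of $\pm\lambda_{K+1}$. Let α\* select action 1 exactly where $\lambda_{K+1}>0$. By taking $W_{K+1}$ large, we can extend any strict outlook for the first K regimes so that it selects any given decision rule in regime K+1, other than α\* and its opposite.

The convex hull of those decision rules is

$$S=\Big\{\rho\in B:\ 1\le\sum_\omega\rho(\alpha^*(\omega)\mid\omega)\le n-1\Big\}.$$

So the polytope for K+1 regimes contains $\mathcal P\times S$, and Theorem 1 applies whenever $\rho_{K+1}\in\operatorname{int}S$. The complement of S consists of two corners of the cube, each of volume 1/n!. Q.E.D.

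With ten states, the hypothesis excludes less than one millionth of the possible forecasts, however large K is.

## 5. The Role of the Assumptions.

*Serial correlation.* With independent tastes, two regimes can reject half of all data. Let $\Omega=A=\{0,1\}$, with no transfers. Let $f_k(1\mid a,\omega)=\tfrac12+a\delta_k(\omega)$, where $\delta_1=(0.1,\,0.05)$ and $\delta_2=(0.05,\,0.1)$. Assumptions 1 and 2 hold, and $\lambda_1=(1,-2)$ and $\lambda_2=(2,-1)$ are independent. So every completely mixed ρ is rationalized with ε-independent tastes.

Now suppose all rows of Q equal μ. Then $W_k$ does not depend on x. Put $D_k=W_k(1)-W_k(0)$. In state ω, the probability of action 1 is a nondecreasing function of $\delta_k(\omega)D_k$, and this function is the same in both regimes. Likewise $W_k(\omega)$, apart from a term common to the two states, is a function of $\delta_k(\omega)D_k$ that is the same in both regimes. Its Lipschitz constant is at most 2, since $|\partial U/\partial u(1)|\le1+1/e$. Hence

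$$|D_1-D_2|\le0.3\,(|D_1|+|D_2|).$$

If $\rho_1(1\mid\omega)>\rho_2(1\mid\omega)$ in both states, then $2D_1>D_2$ and $D_1>2D_2$. These imply $3(D_1-D_2)>|D_1|+|D_2|$, a contradiction. The reverse pair of inequalities is excluded in the same way. This holds for every β, ν and distribution of tastes.

*Size of the rewards.* Our construction offsets weak correlation with large rewards, and this cannot be avoided. Take data excluded in the example, and fix β, a finite ν, and a bound on |X|. If stationary ε-independent rationalizations had bounded rewards as ε → 0, a subsequence would converge to a rationalization with independent tastes.

*Randomness of behavior.* Suppose a stationary taste process rationalizes a single profile at $\nu=\infty$. Averaging eq(2) over x shows that the profile is strictly optimal for the mean reward. The example therefore has vertices of $\mathcal P$ that no stationary process rationalizes, although all nearby completely mixed data are rationalized.

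*Assumption 1.* This assumption excludes absorbing states, and some such exclusion is needed. Suppose one state offers a choice between two lotteries over two absorbing states, and there are no transfers. The absorbing states then have the same values in all regimes. If regime 2 lies between regimes 1 and 3, the choice probabilities at that state must satisfy $\rho_2\le\rho_1+\rho_3$. Admissibility does not require this.

*Assumption 2.* When choices can move the state distribution in every direction, this assumption asks only that the laws of motion differ by more than a common shift.

**Proposition.** Suppose Assumption 1 holds, and the vectors $I_k(\omega,\cdot\,;h)$ span the vectors in $\mathbb R^\Omega$ that sum to zero. If Assumption 2 fails for the pair j, k, then $f_j(\cdot\mid a,\omega)-f_k(\cdot\mid a,\omega)$ does not depend on (a, ω).

PROOF: Fix a state o. For each z, choose $g^z\in\mathcal I(o,z)$ and $\tilde g^z\in\mathcal I(z,o)$ with k-th coordinate 1, and put $\ell(z)=g^z_j$. Every element of $\mathcal I(o,o)$ has equal j-th and k-th coordinates. By eq(9), this applies to $g^z\tilde g^z$, so $\ell(z)\ne0$ and $\tilde g^z_j=1/\ell(z)$. It also applies to $g^\omega I(\omega,z;h)\tilde g^z$, so

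$$\ell(\omega)I_j(\omega,z;h)=\ell(z)I_k(\omega,z;h).$$

Summing over z gives $\sum_z\ell(z)I_k(\omega,z;h)=0$. By the spanning hypothesis ℓ is constant, and hence $I_j=I_k$. Appending α to the experiment now gives $I_k(\omega,\cdot\,;h)(P_j^\alpha-P_k^\alpha)=0$. So all rows of $P_j^\alpha-P_k^\alpha$ are equal, for every α. Since $n\ge2$, the claim follows. Q.E.D.

Regimes that share a law of motion and differ only in transfers violate Assumption 2. Our theorems do not cover them.

## 6. Implications.

That dynamic optimization has little content in one environment has been known since Boldrin and Montrucchio (1986), Rust (1994), and Magnac and Thesmar (2002). Stahl (2015) establishes this for a DM who anticipates her own errors.

Later work recovers content by comparing environments, with serially independent shocks. Tang (2009) and Norets and Tang (2014) restrict counterfactual binary choices without a known shock distribution. Kalouptsidi, Scott and Souza-Rodrigues (2021) determine which counterfactuals are identified. Abbring and Daljord (2020) use exclusion restrictions to learn the discount factor. Cao, Cohen and Szpruch (2021) show that two sufficiently different environments identify a logit agent's reward up to a constant. Kasahara and Shimotsu (2009), Hu and Shum (2012), and Berry and Compiani (2023) allow persistent unobservables, and obtain identification from rank conditions, restrictions on the unobservables, or instruments. Theorem 1 describes what remains without such conditions.

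The closest revealed preference result is that of Frick, Iijima and Strzalecki (2019). They allow serially correlated tastes and observe choices on a rich domain of finite-horizon decision trees. There the Bellman equation does add testable axioms to random utility. Our regimes are finite in number and recurrent, and the conclusion is reversed. Recurrence is what allows impulse responses to be multiplied indefinitely in Lemma 3.

Several of our tools are borrowed. Describing stochastic choice by a polytope of rational types follows McFadden and Richter (1990). Lemma 4 is a self-generation argument in the sense of Abreu, Pearce and Stacchetti (1990). Its use of large stakes to exploit weak correlation recalls Crémer and McLean (1988). Theorem 2 is a fragility result in the spirit of Weinstein and Yildiz (2007).

Three conclusions follow within our framework. First, the discount factor is not identified by any finite number of regimes, since data that fit one value in (0, 1) fit them all.

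Second, behavior need not reveal which regime the DM prefers. In Theorem 2, we may add a different constant to each $W^0_k$ without changing any choice. This produces any ranking of the regimes in the taste state that occurs with probability 1−ε.

Third, the common practice of estimating in one regime and validating in another does not, generically, test optimization as such. By Corollary 1, any completely mixed outcome is consistent with it. Such an exercise tests optimization jointly with the restrictions placed on tastes, such as exact independence, bounded stakes, or a small number of types.

## 7. Conclusion.

We have characterized the behavior that logistic dynamic programming allows across finitely many regimes, when tastes are stable but may be serially correlated and the regimes satisfy two generic conditions. The only restriction is a one-period axiom, which is also obeyed by agents whose valuations of the future are arbitrary. In this setting, Stahl's equivalence between near-optimization and behavioral rules extends out of sample up to that axiom, and any sharper forecast rests on additional assumptions about tastes.
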